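\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\set}[1]{\left\{ #1 \right\}}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\E}{\mathbb{E}\,}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ttrue}{\theta^\natural}
\newcommand{\that}{\hat{\theta}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\title{The Cost of a Mismatched Constraint\\ for the Lasso with an Arbitrary Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how the prediction risk of norm-constrained least squares depends on the radius of the constraint, in a linear model with Gaussian noise and an arbitrary deterministic $n \times p$ design. For the Lasso, we prove that a localized Gaussian complexity determines the risk up to a factor $O(\log p)$, at every parameter and every radius that is at least the $\ell_1$-norm of the parameter. No sparsity or restricted eigenvalue condition is needed. Consequently, enlarging the radius beyond the true norm lowers the risk by at most a factor $O(\log p)$. For a general norm the corresponding factor is $O(\sqrt{n})$. If the Lasso radius is at least twice the true norm, then the risk at every such parameter lies between constant multiples of $M / \log p$ and $M \sqrt{\log p}$, where $M$ is the minimax risk over the constraint set for the given design. Examples show that each of these orders is attained.
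\end{abstract}

\section{Introduction} \label{sec_intro}

Suppose that we observe $y = A \ttrue + w$, where $A \in \RR^{n \times p}$ is a fixed matrix and $w$ is a standard Gaussian vector. Any other noise level reduces to this one by rescaling. Given a norm $g$ on $\RR^p$ and a radius $c > 0$, the constrained least squares estimator is
\begin{equation}
\that_c \in \arg\min_\theta \set{ \norm{ y - A \theta }^2 : g ( \theta ) \leq c }, \label{eq_that}
\end{equation}
where $\norm{\cdot}$ is the Euclidean norm. The choice $g = \norm{\cdot}_1$ gives the Lasso \cite{Tibshirani}. For a general design $\ttrue$ is not identifiable, but $A \that_c$ is always unique. We therefore work with the prediction risk
\[
R ( c ) := \E \norm{ A ( \that_c - \ttrue ) }^2 .
\]

Li, Hsieh, Zerbib and Cevher \cite{Li} call the constraint \emph{matched} if $c = g ( \ttrue )$ and \emph{mismatched} if $c > g ( \ttrue )$. Since $g ( \ttrue )$ is rarely known, the second case is the usual one. They asked how fast the error of a mismatched estimator decays, and whether it is larger than the error of the matched estimator. For Gaussian and Rademacher designs they gave upper bounds on the $\ell_2$-error in terms of a Gaussian width, and they left deterministic designs open.

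Upper bounds alone cannot compare two radii. One needs a lower bound on the error at the given parameter, and for general convex constraints the width does not provide one. We show that for the Lasso it does, whatever the design. Our results, all for the prediction risk, are as follows.

\begin{itemize}
\item For every $A$, every $\ttrue$ and every $c \geq \norm{\ttrue}_1$, the risk of the Lasso lies between $\Gamma ( c ) / ( C \log 4p )$ and $\Gamma ( c )$. Here $\Gamma$ is an explicit Gaussian complexity that is nondecreasing in $c$ (Theorem \ref{thm_main}). Hence
\[
R ( c ) \leq C \log ( 4 p ) \, R ( c' ) \quad \text{whenever } \norm{\ttrue}_1 \leq c \leq c' .
\]
A version in probability covers data-dependent radii (Theorem \ref{thm_random}).
\item For an arbitrary norm, the same comparison holds with $\sqrt{\operatorname{rank} A}$ in place of $\log 4p$ (Theorem \ref{thm_norm}).
\item At every parameter in the constraint set, the Lasso is within a factor $C \log 4p$ of the Bayes risk for a prior located near that parameter (Theorem \ref{thm_bayes}). When $c \geq 2 \norm{\ttrue}_1$, its risk equals the minimax risk for the given design up to logarithmic factors (Corollary \ref{cor_rate}).
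\item The factors in the two comparisons and in Corollary \ref{cor_rate} have the optimal order. The logarithmic comparison fails if the noise is Rademacher instead of Gaussian (Section \ref{sec_sharp}).
\end{itemize}

Section \ref{sec_appl} extends the minimax upper bound to other norms, and to canonical generalized linear models (GLMs) with sub-Gaussian responses and bounded curvature. Throughout, $C$ is an absolute constant that may change from line to line, and $a \lesssim b$ means $a \leq C b$.

\section{Related Works} \label{sec_related}

For Gaussian designs, the error of the matched estimator is known precisely in the low-noise limit \cite{Oymak}. For the identity design and sparse parameters, Berk, Plan and Y{\i}lmaz \cite{Berk} showed that the constrained Lasso is very sensitive to its radius. Al-Ghattas \cite{AlGhattas} showed that shrinking a correct convex constraint can increase the risk of least squares. Theorem \ref{thm_main} bounds the size of this reversal when the larger set is a polytope.

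Chatterjee \cite{Chatterjee} characterized the error under any convex constraint as the maximizer of a function built from the localized Gaussian width. Bellec \cite{Bellec} extended this to convex penalties, and Shang \cite{Shang} studies instance-specific rates in the sequence model. Chatterjee's maximizer depends on the \emph{slope} of the localized width, which need not increase with the constraint set. The width itself does increase with the set, and our result shows that for polytopes it suffices, up to a logarithm. The effect of correlated columns on the Lasso is examined in \cite{Dalalyan}.

Minimax rates over $\ell_1$-balls are known under conditions on the design \cite{Raskutti}, and those over general convex sets are determined by local entropy \cite{Neykov}. Least squares can miss the minimax rate by a polynomial factor \cite{Chatterjee,Prasadan,Zhang}. Our examples use the same mechanism as those counterexamples: a thin, high-dimensional cross-section that widens along a long axis. Kur, Putterman and Rakhlin \cite{Kur} proved that such suboptimality must come from the bias. We show that, for a polytope with $N$ vertices, the squared bias is at most $C \log ( 2 N )$ times the variance.

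The closest result for arbitrary designs is due to Zhang \cite{Zhang}. He combined a linear projection with constrained least squares, and obtained an estimator that is minimax over the $\ell_1$-ball up to a logarithmic factor for every design. For the $\ell_1$-ball, our worst-case upper bound, Theorem \ref{thm_bayes}(b), can also be deduced from his lower bound in terms of Kolmogorov widths. His results concern the worst parameter in the ball. To our knowledge, the lower bounds at each individual parameter, and the comparisons between radii that follow from them, are new.

\section{A Geometric Framework} \label{sec_framework}

\subsection{Basic Idea}

Let $K \subset \RR^n$ be compact and convex, let $\mu \in K$, and let $\Pi_K$ be the Euclidean projection onto $K$. Put $y = \mu + w$ and $X = \Pi_K ( y )$, and write
\[
R ( K, \mu ) := \E \norm{ X - \mu }^2, \qquad V ( K, \mu ) := \E \norm{ X - \E X }^2 .
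\]
The estimator (\ref{eq_that}) corresponds to $\mu = A \ttrue$ and $K = K_c := \set{ A \theta : g ( \theta ) \leq c }$.

\begin{defn}[Localized Gaussian complexity]
Let $\rho ( K, \mu ) := \max_{x \in K} \norm{ x - \mu }$, and define
\[
G ( K, \mu ) := \E \max_{x \in K} \set{ 2 \ip{w}{x - \mu} - \norm{x - \mu}^2 }, \qquad \Gamma := \min \set{ G, \rho^2 } .
\]
We write $G ( c )$ and $\Gamma ( c )$ when $K = K_c$ and $\mu = A \ttrue$.
\end{defn}

The maximum is attained at $X$, and $G = \E ( \norm{w}^2 - \norm{y - X}^2 )$. Thus $G$ is the expected amount of overfitting. The following facts are elementary.

\begin{prop} \label{prop_basic}
\begin{enumerate}
\item[(i)] $R \leq \Gamma$, and both $G$ and $\Gamma$ are nondecreasing in $K$.
\item[(ii)] If $0 \in K$ and $\lambda \geq 1$, then $G ( \lambda K, 0 ) \leq \lambda G ( K, 0 )$.
\item[(iii)] $\Gamma \leq 8 \min \set{ G, G^2 }$.
\item[(iv)] Let $\omega ( t ) := \E \max \set{ \ip{w}{e} : e \in K - \mu, \norm{e} \leq t }$ and $t_* := \inf_{t > 0} \set{ t + \omega ( t ) / t }$. Then $t_*^2 / 4 \leq G \leq t_*^2 + 1$.
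\end{enumerate}
\end{prop}

The quantity $t_*$ is the fixed-design analogue of the bound for mismatched constraints in \cite[Section 7]{Li}. Our task is to reverse the inequality in (i). We have
\[
G \leq 2 \E \ip{w}{X} = 2 \E \ip{ \E [ w \mid X ] }{ X - \E X } .
\]
So the risk can be much smaller than $G$ only if $\E [ w \mid X ]$ is long, that is, only if the estimator reveals a great deal about the noise. This happens for a Euclidean ball, where $X$ determines the direction of $w$. We show next that it does not happen for a polytope with few vertices.

\subsection{What the Estimator Reveals about the Noise}

For the rest of this section, $K$ is a polytope with at most $N$ vertices, $N \geq 2$, and $\ell := \log ( 2 N )$. It is useful to let the noise level vary. For $\tau > 0$, set
\[
X_\tau := \Pi_K ( \mu + \tau w ), \qquad d_\tau := \E \ip{w}{X_\tau} .
\]

\begin{lem} \label{lem_reveal}
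Almost everywhere, the Jacobian of $w \mapsto X_\tau$ is $\tau$ times an orthogonal projector. Moreover,
\[
\E \norm{ \E [ w \mid X_\tau ] }^2 \leq 7 \ell \, ( 1 + d_\tau / \tau ) .
\]
\end{lem}

The proof combines two known ideas. The ratio $d_\tau / \tau$ is the expected dimension of the face that contains $X_\tau$, which is the degrees-of-freedom formula \cite{Meyer}. The bias caused by selecting this face is controlled by the entropy of the selection, as in \cite{Russo}. The right-hand side involves $d_\tau$ itself, and this allows the argument to close.

\subsection{Comparison with a Bayes Risk}

We now use the law of $X_\tau$ as a prior on $K$. Let $z$ be a standard Gaussian vector independent of $w$, and put
\[
Y := X_\tau + z, \qquad h ( Y ) := \E [ X_\tau \mid Y ], \qquad m_\tau := \E \norm{ X_\tau - h ( Y ) }^2 .
\]
Thus $m_\tau$ is the Bayes risk of this prior at unit noise level. We split
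\[
d_\tau = \E \ip{w}{h ( Y )} + \E \ip{w}{X_\tau - h ( Y )} .
\]

Since $X_\tau$ is bounded, $h$ is smooth and Lipschitz. Differentiating Bayes' formula shows that its Jacobian is the posterior covariance $\Sigma ( Y ) := \operatorname{Cov} ( X_\tau \mid Y )$ \cite{Hatsell}. Let $\tau P$ be the Jacobian in Lemma \ref{lem_reveal}. Gaussian integration by parts in $w$ gives
\[
\E \ip{w}{h ( Y )} = \tau \, \E \operatorname{Tr} ( \Sigma ( Y ) P ) \leq \tau \, \E \operatorname{Tr} \Sigma ( Y ) = \tau m_\tau .
\]
The vector $X_\tau - h ( Y )$ is a function of $( X_\tau, z )$. In the second term we may therefore replace $w$ by $\E [ w \mid X_\tau, z ] = \E [ w \mid X_\tau ]$. By the Cauchy--Schwarz inequality and Lemma \ref{lem_reveal},
\[
d_\tau \leq \tau m_\tau + \sqrt{ 7 \ell ( 1 + d_\tau / \tau ) m_\tau } \leq \tau m_\tau + \sqrt{ 7 \ell m_\tau } + \frac{d_\tau}{2} + \frac{7 \ell m_\tau}{2 \tau} .
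\]
If $1 \leq \tau \leq \sqrt{\ell}$, this yields $d_\tau \leq 9 \ell m_\tau / \tau + 6 \sqrt{ \ell m_\tau }$. Finally, for $\tau \geq 1$,
\[
\tau G \leq \E \max_{x \in K} \set{ 2 \tau \ip{w}{x - \mu} - \norm{x - \mu}^2 } \leq 2 \tau d_\tau ,
\]
because the maximum is attained at $X_\tau$. We have proved the following lemma, on which our results for polytopes rest.

\begin{lem} \label{lem_fundamental}
For every $\mu \in K$ and $1 \leq \tau \leq \sqrt{\ell}$,
\[
G ( K, \mu ) \leq \frac{18 \, \ell \, m_\tau}{\tau} + 12 \sqrt{ \ell \, m_\tau } .
\]
\end{lem}

\section{Comparing Matched and Mismatched Constraints} \label{sec_compare}

Taking $\tau = 1$ in Lemma \ref{lem_fundamental} gives our main result.

\begin{thm} \label{thm_main}
Let $K \subset \RR^n$ be a polytope with at most $N \geq 2$ vertices, and let $\mu \in K$. Then
\[
\frac{\Gamma ( K, \mu )}{C \log ( 2 N )} \leq V ( K, \mu ) \leq R ( K, \mu ) \leq \Gamma ( K, \mu ) .
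\]
Consequently, $R ( K_0, \mu ) \leq C \log ( 2 N ) \, R ( K, \mu )$ for every closed convex set $K_0$ with $\mu \in K_0 \subseteq K$.
\end{thm}

For the Lasso, $K_c$ is the convex hull of the $2p$ vectors $\pm c A_j$, where $A_j$ are the columns of $A$.

\begin{cor} \label{cor_lasso}
For the Lasso with any design $A$, any $\ttrue$, and any $\norm{\ttrue}_1 \leq c \leq c'$,
\[
\frac{\Gamma ( c )}{C \log ( 4 p )} \leq R ( c ) \leq \Gamma ( c ) \qquad \text{and} \qquad R ( c ) \leq C \log ( 4 p ) \, R ( c' ) .
\]
\end{cor}

In practice the radius is often computed from the data. The lower bound persists in this case, because it holds along the whole path at once.

\begin{thm} \label{thm_random}
Consider the Lasso with any design. Let $c_0 \geq \norm{\ttrue}_1$ and $\ell = \log ( 4 p )$. Then
\[
\Prob \set{ \inf_{c \geq c_0} \norm{ A ( \that_c - \ttrue ) }^2 < \frac{G ( c_0 )}{C \ell} } \leq C \ell \exp \left( - \frac{G ( c_0 )}{C \ell} \right) .
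\]
\end{thm}

\begin{rem}
The probability is small once $G ( c_0 )$ exceeds a large multiple of $\ell \log \ell$. An $\ell_1$-penalized least squares estimator solves (\ref{eq_that}) with $c$ equal to its own $\ell_1$-norm. The theorem thus also applies to it, for any choice of the penalty level, on the event that this norm is at least $c_0$.
\end{rem}

For general norms the gain from a mismatch can be much larger, but it is still bounded.

\begin{thm} \label{thm_norm}
For any norm $g$, any design $A$, and any $g ( \ttrue ) \leq c \leq c'$,
\[
R ( c ) \leq C \sqrt{ \operatorname{rank} A } \; R ( c' ) .
\]
\end{thm}

\section{The Error Rate under a Mismatched Constraint} \label{sec_rate}

Let $M ( K ) := \inf_T \sup_{\mu \in K} \E \norm{ T ( \mu + w ) - \mu }^2$ be the minimax risk, where $T$ ranges over all estimators.

\begin{thm} \label{thm_bayes}
Let $K$ be a polytope with at most $N \geq 2$ vertices, let $\mu \in K$, and put $R = R ( K, \mu )$.
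\begin{enumerate}
\item[(a)] There is a random point $\mu' \in K$ with $\E \norm{ \mu' - \mu }^2 = R$ such that, for $y' = \mu' + z$ with $z$ an independent standard Gaussian vector,
\[
\E \norm{ \Pi_K ( y' ) - \mu' }^2 \leq 9 R, \qquad \inf_T \E \norm{ T ( y' ) - \mu' }^2 \geq \frac{R}{C \log ( 2 N )} .
\]
\item[(b)] $R \leq \Gamma ( K, \mu ) \leq 66 \sqrt{ \log ( 2 N ) } \, M ( K )$.
\end{enumerate}
\end{thm}

Part (a) is a local statement. At parameters whose typical distance from $\mu$ is the error of least squares itself, no estimator improves on least squares by more than a logarithmic factor. Under a mismatch, the local and global difficulties are comparable.

\begin{cor} \label{cor_rate}
Consider the Lasso with any design, and suppose that $\norm{\ttrue}_1 \leq ( 1 - \delta ) c$ for some $\delta \in ( 0, 1 ]$. Then
\[
\frac{\delta \, M ( K_c )}{C \log ( 4 p )} \leq R ( c ) \leq 66 \sqrt{ \log ( 4 p ) } \, M ( K_c ) .
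\]
\end{cor}

For fixed $\delta$, a mismatch thus removes all adaptation to $\ttrue$, up to logarithms. Even a $1$-sparse parameter is estimated at the minimax rate of the whole ball. If $\norm{A_j} \leq \sqrt{n}$ for all $j$, then $G ( c ) \leq 2 c \sqrt{ 2 n \log 2p }$, so that $\sqrt{ R ( c ) / n }$ obeys the $n^{-1/4}$ rate of \cite{Li}. Corollary \ref{cor_rate} identifies the actual rate for each design, up to logarithms.

\section{Applications} \label{sec_appl}

The upper bound in Theorem \ref{thm_bayes}(b) requires neither an exact polytope nor Gaussian noise. We say that a norm $g$ has \emph{size at most $N$} if there is a polytope $Q$ with at most $N$ vertices such that $Q \subseteq \set{ g \leq 1 } \subseteq 2 Q$. The $\ell_1$-norm has size at most $2p$. The nuclear norm on $d \times d$ matrices has size at most $2 \cdot 9^{2d}$: take the convex hull of the matrices $\pm u v^T$, with $u$ and $v$ in a $1/4$-net of the unit sphere.

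In a canonical GLM, the responses $y_i$ are independent with densities $\exp ( y_i \eta_i - \psi ( \eta_i ) )$ relative to a base measure, where $\eta = A \ttrue$.

\begin{cor} \label{cor_glm}
Let $g$ have size at most $N$, and let $A$ and $c$ be arbitrary. Suppose that, for all $\eta \in K_c$ and all $i$, we have $0 < \nu \leq \psi'' ( \eta_i ) \leq \beta$, and that $y_i - \E y_i$ has sub-Gaussian norm at most $\alpha$. Then the maximum-likelihood estimator $\that_c$ over $\set{ g \leq c }$ satisfies
\[
\sup_{g ( \ttrue ) \leq c} \E \norm{ A ( \that_c - \ttrue ) }^2 \leq C_{\alpha, \beta, \nu} \sqrt{ \log ( 2 N ) } \, \inf_T \sup_{g ( \ttrue ) \leq c} \E \norm{ T ( y ) - A \ttrue }^2 .
\]
\end{cor}

For $\ell_1$-constrained logistic regression with $c \max_{ij} \vert A_{ij} \vert$ bounded, the factor is $O ( \sqrt{\log 4p} )$. For nuclear-norm constrained least squares with Gaussian noise, it is $O ( \sqrt{d} )$ for every measurement operator.

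\section{Sharpness of the Bounds} \label{sec_sharp}

\begin{prop} \label{prop_sharp}
For all sufficiently large $n$, there are instances with the following properties.
\begin{enumerate}
\item[(a)] For the Lasso with $p = 2n - 1$, columns of equal length, and a $1$-sparse $\ttrue$ with $\norm{\ttrue}_1 = 1$, we have $R ( 1 ) \gtrsim \log p$ and $R ( 2 ) \lesssim 1$.
\item[(b)] For $A = I_n$, a suitable norm $g$, and $g ( \ttrue ) = 1$, we have $R ( 1 ) \gtrsim \sqrt{n}$ and $R ( 2 ) \lesssim 1$.
\item[(c)] For the Lasso with $p = 2n - 1$, $\norm{\ttrue}_1 = 1$, and i.i.d.\ Rademacher noise, we have $R ( 1 ) \gtrsim \sqrt{n}$ and $R ( 2 ) \leq 5$.
\item[(d)] For the Lasso with $A = I_n$, $\ttrue = 0$, and a suitable $c$, we have $R ( c ) \lesssim 1$ and $M ( K_c ) \gtrsim \log n$.
\item[(e)] For the Lasso with a diagonal $n \times n$ design and $\norm{\ttrue}_1 = 1/2$, we have $R ( 1 ) \gtrsim \sqrt{\log n}$ and $M ( K_1 ) \leq 2$. For the nuclear norm on $n \times n$ matrices and a suitable design, the same holds with $\sqrt{n}$ in place of $\sqrt{\log n}$.
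\end{enumerate}
\end{prop}

Parts (a) and (b) show that Corollary \ref{cor_lasso} and Theorem \ref{thm_norm} are sharp. In (b), the error $\sqrt{R / n}$ is $O ( n^{-1/2} )$ under the mismatched constraint and $\Omega ( n^{-1/4} )$ under the matched one. This reverses the roles that the two rates play in \cite{Li}. Parts (d) and (e) show that both ends of Corollary \ref{cor_rate} are attained.

\section{Discussion}

For the prediction risk under Gaussian noise, the question of \cite{Li} has a definite answer. A mismatch need not increase the error. It can lower the risk by a factor of order $\log p$ for the Lasso and of order $\sqrt{n}$ for a general norm, and by no more.

We have not treated the $\ell_2$-error of $\that_c$, which requires conditions on the design. Proposition \ref{prop_sharp}(c) shows that our lower bounds do not extend to all sub-Gaussian noise, and Corollary \ref{cor_glm} does not cover Poisson responses. We also do not know whether the factor $\log ( 2 N )$ in Theorem \ref{thm_bayes}(a) can be reduced to $\sqrt{ \log ( 2 N ) }$.

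\appendix

\section{Proof of Proposition \ref{prop_basic}}

(i) Put $e = X - \mu$. Since $\mu \in K$, the optimality condition for the projection gives $\norm{e}^2 \leq \ip{w}{e}$. Hence $\norm{e}^2 \leq 2 \ip{w}{e} - \norm{e}^2$, and $R \leq G$. The bound $R \leq \rho^2$ and the monotonicity are clear.

(ii) Use $2 \ip{w}{\lambda x} - \norm{\lambda x}^2 \leq \lambda ( 2 \ip{w}{x} - \norm{x}^2 )$.

(iii) The set $K - \mu$ contains $0$ and a vector $e$ of length $s = \min \set{ \rho, 1/4 }$. Therefore
\[
G \geq \E ( 2 \ip{w}{e} - s^2 )_+ \geq s \sqrt{2 / \pi} - s^2 \geq s / 2 .
\]
If $G < 1/8$, it follows that $\rho \leq 2 G$ and $\Gamma \leq 4 G^2$. If $G \geq 1/8$, then $\Gamma \leq G \leq 8 G^2$.

(iv) We may assume $G > 0$. For every $t$ we have $G \geq 2 \omega ( t ) - t^2$, and $t = \sqrt{G}$ gives $t_* \leq 2 \sqrt{G}$. Conversely, let $W$ be the random maximum that defines $\omega ( t )$. For $e \in K - \mu$, the quantity $2 \ip{w}{e} - \norm{e}^2$ is at most $2 W$ if $\norm{e} \leq t$. Otherwise, by convexity, it is at most $2 \norm{e} W / t - \norm{e}^2 \leq W^2 / t^2$. Since $W$ is $t$-Lipschitz in $w$, its variance is at most $t^2$. Thus $G \leq 2 \omega ( t ) + \omega ( t )^2 / t^2 + 1 \leq ( t + \omega ( t ) / t )^2 + 1$.

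\section{Proof of Lemma \ref{lem_reveal}}

For a nonempty face $F$ of $K$, let $k_F$ be its dimension, $P_F$ the orthogonal projector onto its direction space, and $x_F$ a point of $F$. Let $\mathcal{N}_F$ be the normal cone of $K$ on the relative interior of $F$. It lies in the kernel of $P_F$. The sets
\[
\Omega_F := \operatorname{relint} F + \mathcal{N}_F
\]
form a finite partition of $\RR^n$ into convex sets, and $\Pi_K ( y ) = x_F + P_F ( y - x_F )$ on $\Omega_F$. Let $\mathsf{F}$ be the random face with $\mu + \tau w \in \Omega_{\mathsf{F}}$, and let $\pi_F := \Prob \set{ \mathsf{F} = F }$. The boundary of a convex set is null, so the Jacobian of $X_\tau$ is $\tau P_{\mathsf{F}}$ almost everywhere. Integration by parts gives
\begin{equation}
d_\tau = \tau \, \E k_{\mathsf{F}} . \label{eq_dof}
\end{equation}

A $k$-dimensional face is determined by any $k + 1$ affinely independent vertices in it. There are thus at most $N^{k+1}$ such faces, and $\sum_F ( 2 N )^{- k_F - 1} \leq 1$. By Gibbs' inequality,
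\begin{equation}
H := \sum_F \pi_F \log ( 1 / \pi_F ) \leq \ell \, ( 1 + \E k_{\mathsf{F}} ) . \label{eq_entropy}
\end{equation}

Fix $F$ with $\pi_F > 0$. The event $\set{ \mathsf{F} = F }$ is the intersection of a condition on $P_F w$ and a condition on $( I - P_F ) w$. These two vectors therefore remain independent given the event. The point $X_\tau$ determines $\mathsf{F}$, and on this event $X_\tau$ and $P_F w$ determine each other. Hence, on $\set{ \mathsf{F} = F }$,
\[
\E [ w \mid X_\tau ] = P_F w + u_F, \qquad u_F := \E [ ( I - P_F ) w \mid \mathsf{F} = F ] ,
\]
and the two summands are orthogonal.

For an integrable random variable $Z$, Jensen's inequality gives
\[
\E [ Z \mid \mathsf{F} = F ] \leq \log \E e^Z + \log ( 1 / \pi_F ) .
\]
Taking $Z = \ip{u_F}{w}$ yields $\norm{u_F}^2 \leq 2 \log ( 1 / \pi_F )$. Taking $Z = \norm{P_F w}^2 / 4$, for which $\E e^Z = 2^{k_F / 2}$, yields
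\[
\E [ \norm{P_F w}^2 \mid \mathsf{F} = F ] \leq 2 k_F \log 2 + 4 \log ( 1 / \pi_F ) .
\]
Averaging over $F$, we obtain $\E \norm{ \E [ w \mid X_\tau ] }^2 \leq ( 2 \log 2 ) \, \E k_{\mathsf{F}} + 6 H$. Since $2 \log 2 \leq \ell$, the lemma follows from (\ref{eq_dof}) and (\ref{eq_entropy}).

\section{Proof of Theorem \ref{thm_main} and Corollary \ref{cor_lasso}}

Apply Lemma \ref{lem_fundamental} with $\tau = 1$. Either $G \leq 36 \ell m_1$ or $G \leq 24 \sqrt{ \ell m_1 }$. In both cases,
\begin{equation}
\min \set{ G, G^2 } \leq 576 \, \ell \, m_1 . \label{eq_key}
\end{equation}
By Proposition \ref{prop_basic}(iii), $\Gamma \lesssim \ell m_1$. The Bayes risk is at most the prior variance, so $m_1 \leq V \leq R$. Proposition \ref{prop_basic}(i) gives $R \leq \Gamma$, as well as $R ( K_0, \mu ) \leq \Gamma ( K_0, \mu ) \leq \Gamma ( K, \mu )$. This proves the theorem. The corollary is the case $N = 2p$.

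\section{Proof of Theorem \ref{thm_random}}

Let $C_0 = 576$ and $r_0^2 = G ( c_0 ) / ( C_0 \ell )$. If $r_0 < 4$, the claim is trivial for large $C$, so assume $r_0 \geq 4$. By (\ref{eq_key}), $R ( c ) \geq G ( c ) / ( C_0 \ell )$ for all $c \geq c_0$.

Let $K_\infty$ be the range of $A$. Write $\Pi_c$ for the projection onto $K_c$, and $S ( c ) := \norm{ y - \Pi_c y }^2$. The function $G ( c ) = \E ( \norm{w}^2 - S ( c ) )$ is continuous, nondecreasing and bounded on $[ c_0, \infty ]$. With $\epsilon = 1 / ( 16 C_0 \ell )$, we can thus choose $c_0 < c_1 < \dots < c_J = \infty$ such that
\[
G ( c_j ) = ( 1 + \epsilon )^j G ( c_0 ) \quad ( j < J ), \qquad G ( c_J ) \leq ( 1 + \epsilon )^J G ( c_0 ) .
\]
For $j < J$, put $r_j^2 = ( 1 + \epsilon )^j r_0^2$ and $\Delta_j = S ( c_j ) - S ( c_{j+1} )$. Then $\E \Delta_j \leq \epsilon G ( c_j ) = r_j^2 / 16$. For $c \in [ c_j, c_{j+1} ]$, the point $\Pi_{c_j} y$ lies in $K_c$, so
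\begin{equation}
\norm{ \Pi_c y - \Pi_{c_j} y }^2 \leq S ( c_j ) - S ( c ) \leq \Delta_j . \label{eq_path}
\end{equation}
On this interval we therefore have
\[
\norm{ \Pi_c y - \mu } \geq Z_j := \norm{ \Pi_{c_j} y - \mu } - \sqrt{\Delta_j} .
\]

The gradient of $\Delta_j$ in $y$ is $2 ( \Pi_{c_{j+1}} y - \Pi_{c_j} y )$, which has norm at most $2 \sqrt{\Delta_j}$ by (\ref{eq_path}). Hence $\sqrt{\Delta_j}$ is $1$-Lipschitz and $Z_j$ is $2$-Lipschitz. The variable $\norm{ \Pi_{c_j} y - \mu }$ has second moment at least $r_j^2$ and variance at most $1$. Thus $\E Z_j \geq r_j - 1 - r_j / 4 \geq r_j / 2$, and Gaussian concentration gives $\Prob \set{ Z_j < r_j / 4 } \leq e^{- r_j^2 / 128}$. Since $r_j^2 \geq r_0^2 + 16 j \epsilon$,
\[
\Prob \set{ \inf_{c \geq c_0} \norm{ \Pi_c y - \mu } < \frac{r_0}{4} } \leq \frac{e^{- r_0^2 / 128}}{1 - e^{- \epsilon / 8}} \leq \frac{16}{\epsilon} \, e^{- r_0^2 / 128} .
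\]
This is the stated bound.

\section{Proof of Theorem \ref{thm_norm}}

Let $r = \operatorname{rank} A$. We may assume $r \geq 1$. Write $\Pi$ and $\Pi'$ for the projections onto $K_c$ and $K_{c'}$. The error $\Pi' y - \mu$ lies in the range of $A$, so
\begin{equation}
R ( c ) \leq G ( c ) \leq G ( c' ) \leq 2 \E \ip{w}{\Pi' y - \mu} \leq 2 \sqrt{ r \, R ( c' ) } . \label{eq_sqrt}
\end{equation}

We claim that
\begin{equation}
R ( c' ) \gtrsim \min \set{ 1, \norm{\mu}^2 } . \label{eq_floor}
\end{equation}
Suppose $\mu \neq 0$, let $u = \mu / \norm{\mu}$, and write $w = \zeta u + w_\perp$ with $w_\perp$ orthogonal to $u$. The function $f ( s ) := \E \ip{ \Pi' ( s u + w_\perp ) }{u}$ is nondecreasing and $1$-Lipschitz. It is odd, because $K_{c'}$ and $w_\perp$ are symmetric. Thus $f ( s ) \leq s_+$, and
\[
\E [ \ip{ \Pi' y - \mu }{u} \mid \zeta ] = f ( \norm{\mu} + \zeta ) - \norm{\mu} \leq \max \set{ \zeta, - \norm{\mu} } .
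\]
Restricting to the event $\zeta \leq -1$ and applying Jensen's inequality proves (\ref{eq_floor}). If $\norm{\mu} \geq 1$, the theorem follows from (\ref{eq_sqrt}) and (\ref{eq_floor}).

Now let $\norm{\mu} < 1$. We use the inequality $\norm{\Pi w} \leq \norm{\Pi' w}$ (cf.\ \cite{Calamai}). To verify it, put $x = \Pi w$, $x' = \Pi' w$ and $\lambda = c' / c$. The two optimality conditions give
\[
\ip{w - x}{x' - \lambda x} \leq 0, \qquad \ip{w - x'}{\lambda x - x'} \leq 0 .
\]
Their sum is $\ip{x' - x}{x' - \lambda x} \leq 0$. This implies $( \norm{x'} - \norm{x} ) ( \norm{x'} - \lambda \norm{x} ) \leq 0$, and hence $\norm{x} \leq \norm{x'}$. Since projections are $1$-Lipschitz,
\[
\norm{ \Pi y - \mu } \leq 2 \norm{\mu} + \norm{ \Pi' w } \leq 4 \norm{\mu} + \norm{ \Pi' y - \mu } .
\]
Together with (\ref{eq_floor}), this gives $R ( c ) \lesssim R ( c' )$.

\section{Proof of Theorem \ref{thm_bayes} and Corollary \ref{cor_rate}}

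For (a), take $\mu' = X_1$. The Bayes risk is $m_1$, and $R \leq \Gamma \lesssim \ell m_1$ by (\ref{eq_key}) and Proposition \ref{prop_basic}. Moreover,
\[
\norm{ \Pi_K ( \mu' + z ) - \mu' } \leq \norm{ \Pi_K ( \mu + z ) - \mu } + 2 \norm{ \mu' - \mu } ,
\]
and the right-hand side has $L_2$-norm at most $3 \sqrt{R}$.

For (b), write $M = M ( K )$. Every Bayes risk is at most $M$, so Lemma \ref{lem_fundamental} with $\tau = \sqrt{\ell}$ gives $G \leq 18 \sqrt{\ell} M + 12 \sqrt{\ell M}$. The set $K$ contains two points at distance $\min \set{ \rho, 1 }$, and the corresponding laws of $y$ are within total variation distance $1/2$. Le Cam's two-point bound gives $M \geq \min \set{ \rho, 1 }^2 / 16$. If $\rho \geq 1$, then $\sqrt{M} \leq 4 M$, and so $G \leq 66 \sqrt{\ell} M$. If $\rho < 1$, then $\Gamma \leq \rho^2 \leq 16 M$.

The upper bound in Corollary \ref{cor_rate} is part (b). For the lower bound, let $K = K_c$. Since $\mu \in ( 1 - \delta ) K$, we have $\delta K \subseteq K - \mu$. For any $\bar\mu \in K$, symmetry gives $K - \bar\mu \subseteq 2 K$. By Proposition \ref{prop_basic}(i) and (ii),
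\[
G ( K, \bar\mu ) \leq G ( 2 K, 0 ) \leq \frac{2}{\delta} \, G ( \delta K, 0 ) \leq \frac{2}{\delta} \, G ( K, \mu ) .
\]
Symmetry also gives $\rho ( K, \bar\mu ) \leq 2 \rho ( K, 0 ) \leq 2 \rho ( K, \mu )$. Hence
\[
M ( K ) \leq \sup_{\bar\mu \in K} \Gamma ( K, \bar\mu ) \leq \frac{4}{\delta} \, \Gamma ( K, \mu ) ,
\]
and Theorem \ref{thm_main} completes the proof.

\section{Proof of Corollary \ref{cor_glm}}

Let $K = K_c$ and $\bar{Q} = c A Q$, so that $0 \in \bar{Q} \subseteq K \subseteq 2 \bar{Q}$. For $\eta \in K$ we have $K - \eta \subseteq 4 \bar{Q}$. By Proposition \ref{prop_basic} and Theorem \ref{thm_bayes}(b),
\begin{equation}
\Gamma ( K, \eta ) \leq 16 \, \Gamma ( \bar{Q}, 0 ) \lesssim \sqrt{\ell} \, M ( \bar{Q} ) \leq \sqrt{\ell} \, M ( K ) . \label{eq_approx}
\end{equation}

\paragraph{Upper bound.} Put $e = A \that_c - \eta$ and $\xi = y - \E y$. The optimality condition and $\psi'' \geq \nu$ give $\nu \norm{e}^2 \leq \ip{\xi}{e}$. Hence $\norm{e}^2 \leq \Phi ( \xi / \nu )$, where
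\[
\Phi ( v ) := \max_{x \in K - \eta} \set{ 2 \ip{v}{x} - \norm{x}^2 }
\]
is convex. By symmetrization and the contraction principle \cite[Chapter 4]{Ledoux}, a vector with independent centered coordinates of sub-Gaussian norm at most $\alpha$ is dominated by $C \alpha w$ in the convex order. With $s = \max \set{ 1, C \alpha / \nu }$, we obtain $\E \norm{e}^2 \leq \E \Phi ( s w ) \leq s^2 G ( K, \eta )$. The last step uses $( K - \eta ) / s \subseteq K - \eta$. Also $\norm{e} \leq \rho ( K, \eta )$, so $\E \norm{e}^2 \leq s^2 \Gamma ( K, \eta )$.

\paragraph{Lower bound.} By (\ref{eq_approx}), it remains to show that the minimax risk of the GLM is at least $M ( K )$ times a positive constant depending on $\beta$. We use the main theorem of \cite{Neykov}. For a suitable absolute constant $C_1$, let $\mathcal{P} ( t )$ be the largest cardinality of a $( t / C_1 )$-separated subset of $K$ contained in a ball of radius $t$ centered in $K$. Then
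\[
M ( K ) \lesssim \min \set{ t_0, \operatorname{diam} K }^2, \qquad t_0 := \sup \set{ t : t^2 \leq \log \mathcal{P} ( t ) } .
\]
In the GLM, the Kullback--Leibler divergence between $\eta, \eta' \in K$ is at most $\beta \norm{ \eta - \eta' }^2 / 2$. If $t_0 \leq 4$, the two-point bound suffices. Otherwise, choose $t \geq t_0 / 2$ with $t^2 \leq \log \mathcal{P} ( t )$. Contract the corresponding separated set towards the center of its ball by the factor $\min \set{ 1, ( 8 \beta )^{-1/2} }$. The points remain in $K$, and their pairwise divergences are at most $t^2 / 4$. Fano's inequality now gives a minimax risk of at least $t^2$ times a positive constant depending on $\beta$.

\section{Proof of Proposition \ref{prop_sharp}}

Put $m = n - 1$ and $w = ( w_0, w' ) \in \RR \times \RR^m$. Let $B_1$ and $B_2$ be the unit $\ell_1$- and $\ell_2$-balls in $\RR^m$. For a symmetric convex body $T \subset \RR^m$, define
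\[
s_T := \max_{x \in T} \ip{w'}{x}, \qquad \bar{s} := ( \E s_T^2 )^{1/2}, \qquad G_T := \E \max_{x \in T} \set{ 2 \ip{w'}{x} - \norm{x}^2 } .
\]

\subsection{A Cylinder with Pointed Ends}

For $q > b > 0$, let
\[
K := \operatorname{conv} \big( ( [ -q, q ] \times T ) \cup \set{ ( \pm ( q + b ), 0 ) } \big), \qquad \mu := ( q + b, 0 ) .
\]
The next two estimates hold for both Gaussian and Rademacher noise.

Every $e \in K - \mu$ has the form $( -s, x )$ with $s \geq 0$ and $x \in ( s / b ) T$. Therefore $\ip{w}{e} \leq \norm{e} ( \vert w_0 \vert + s_T / b )$, and $G ( K, \mu ) \leq 2 \sqrt{ R ( K, \mu ) } \, ( 1 + \bar{s} / b )$. Restricting the maximum in $G$ to $s = b$ gives $G ( K, \mu ) \geq G_T - b^2$. Hence
\begin{equation}
\sqrt{ R ( K, \mu ) } \geq \frac{G_T - b^2}{2 + 2 \bar{s} / b} . \label{eq_tip}
\end{equation}
The set $2K$ lies between $[ -2q, 2q ] \times 2T$ and $\RR \times 2T$. If $\vert w_0 \vert \leq q - b$, the projection of $y$ onto $2K$ is thus $( y_0, \Pi_{2T} w' )$. Hence
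\begin{equation}
R ( 2 K, \mu ) \leq 1 + \E \norm{ \Pi_{2T} w' }^2 + \operatorname{diam} ( 2 K )^2 \, \Prob \set{ \vert w_0 \vert > q - b } . \label{eq_inside}
\end{equation}

If $T = a B_1$, then $K$ is the image of the unit $\ell_1$-ball under the design with the $2m + 1$ columns $( q, \pm a e_j )$ and $( q + b, 0 )$, where $e_j$ are the standard basis vectors. The last column is $\mu$, and we take $\ttrue$ to be the corresponding basis vector.

\subsection{Parts (a)--(d)}

(a) Let $a = \E \norm{w'}_\infty$, which is asymptotic to $\sqrt{2 \log m}$. Take $T = a B_1$, $b = a / 4$ and $q = 15 a / 8$. All columns then have length $17 a / 8$. We have $G_T \geq a^2$ and $\bar{s} \leq a ( a + 1 )$, so (\ref{eq_tip}) gives $R ( 1 ) \gtrsim a^2$. The last term of (\ref{eq_inside}) is bounded, and it remains to prove that
\begin{equation}
\E \norm{ \Pi_{2 a B_1} w' }^2 \lesssim 1 . \label{eq_soft}
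\end{equation}

Let $U_k := \sum_{j=1}^m ( \vert w_j \vert - \lambda )_+^k$, where $\lambda$ is chosen so that $\E U_1 = 4 a$. For large $m$ we have $\lambda \geq \sqrt{\log m} \geq a / 2$. The Gaussian tail satisfies $\E ( \vert w_1 \vert - u )_+ \leq \Prob \set{ \vert w_1 \vert > u } / u$. Integrating over $u \geq \lambda$ gives $\E U_2 \leq ( 2 / \lambda ) \E U_1 \leq 16$.

If $U_1 \geq 2a$, the projection is soft thresholding at a level of at least $\lambda$, so its squared norm is at most $U_2$. Otherwise its squared norm is at most $4 a^2$. By Chebyshev's inequality, this second case has probability at most $\E U_2 / ( 4 a^2 )$. The left-hand side of (\ref{eq_soft}) is therefore at most $32$.

(b) Take $T = B_2$, $b = m^{1/4}$, $q = 2b$, and let $g$ be the norm with unit ball $K$. Then $G_T \geq 2 \E \norm{w'} - 1$ and $\bar{s} = \sqrt{m}$, so (\ref{eq_tip}) gives $R ( 1 ) \gtrsim \sqrt{m}$. Since $\norm{ \Pi_{2T} w' } \leq 2$, (\ref{eq_inside}) gives $R ( 2 ) \lesssim 1$.

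(c) Take $T = \sqrt{m} B_1$, $b = m^{1/4}$ and $q = 2b$. For a sign vector $w'$ we have $s_T = \sqrt{m}$ and $\Pi_{2T} w' = 2 w' / \sqrt{m}$. The choice $x = w' / \sqrt{m}$ gives $G_T \geq 2 \sqrt{m} - 1$. Now apply (\ref{eq_tip}) and (\ref{eq_inside}).

(d) Apply (\ref{eq_soft}) in dimension $n$, with $c = 2a$. Fano's inequality for the $n$ points $( \sqrt{\log n} / 4 ) e_j \in K_c$ gives $M ( K_c ) \gtrsim \log n$.

\subsection{Part (e)}

Let $T$ be $B_1$ or $B_2$, with norm $\norm{\cdot}_T$. Put $\bar\omega = \E s_T$ and $b = \sqrt{\bar\omega}$, and take
\[
K := \set{ ( x_0, x ) : \vert x_0 \vert / b + \norm{x}_T \leq 1 }, \qquad \mu := ( b / 2, 0 ) .
\]
The estimator $( y_0, 0 )$ shows that $M ( K ) \leq 2$. For $e \in K - \mu$, the last $m$ coordinates of $e$ lie in $( 1/2 + \norm{e} / b ) T$. Arguing as for (\ref{eq_tip}), we obtain
\[
G ( K, \mu ) \leq \bar\omega + 2 \sqrt{ R ( K, \mu ) } \, ( 1 + \bar{s} / b ) .
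\]
Restricting the maximum in $G$ to $x_0 = 0$ gives $G ( K, \mu ) \geq 2 \bar\omega - 1 - b^2 / 4$. Since $\bar{s} \leq \bar\omega + 1$, it follows that $R ( K, \mu ) \gtrsim \bar\omega$ for large $m$.

For $T = B_1$, we have $\bar\omega \gtrsim \sqrt{\log n}$, and $K$ is the image of the unit $\ell_1$-ball under $\operatorname{diag} ( b, 1, \dots, 1 )$. For $T = B_2$, we have $\bar\omega \gtrsim \sqrt{n}$, and $K$ is the image of the unit nuclear-norm ball under $\Theta \mapsto ( b \Theta_{11}, \Theta_{22}, \Theta_{23}, \dots, \Theta_{2n} )$. In both cases $\mu$ is the image of a parameter of norm $1/2$.

\end{document}
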